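# How Well Can Samplers Be Combined? A Square-Root Law for Instance-Optimal Estimation of Bounded Aggregates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A database may maintain several samplers because different queries favor different sampling distributions. Bandit-based methods learn to match the best single sampler, but a combination can be arbitrarily better. We determine what the best possible algorithm can achieve. In our model, $k$ samplers draw with replacement, and a drawn tuple reveals its value and its relative probabilities under all samplers. One sampler's estimator has a known range, and nothing else is known about the table. The goal is error $\epsilon$, relative to that range, with probability $1-\delta$.

First, we show that on every instance the optimal number of draws is, up to absolute constants, $\ln(1/\delta)$ times the value of an explicit convex program. Second, we give an algorithm that is within a factor
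$$O\Big(1+\min\big\{\sqrt{k/\ln(1/\delta)},\ 1/\epsilon\big\}\Big)$$
of this optimum on every instance, and we prove that this factor is tight in all three parameters. The results cover SUM and COUNT with additive or relative error, AVG, and the MEDIAN of a continuously distributed column.

## 1 INTRODUCTION

Approximate query engines answer aggregates such as

```
SELECT SUM(price) FROM sales WHERE region = 'West'
```

from a small random sample. A uniform, a stratified, or a measure-biased sampler may be the most accurate, depending on the predicate and the data. Peng et al. [16] therefore asked how to divide a budget among $k$ samplers and combine the results. Their framework, SamComb, averages one estimator per sampler. Within that class of estimators, it is optimal to spend everything on the best sampler, and SamComb approaches this allocation with a multi-armed bandit.

**Selection is not enough.** Other estimators can do much better. Different samplers may cover different parts of the answer, and their probabilities can serve as control variates [15, 18]. Even with two samplers, the gap between selection and combination is unbounded (Example 1). The underlying question thus has two parts. How many tuples does a given query really need? How close to that number can an algorithm come without knowing the data?

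**Instance optimality.** We use the standard that Fagin, Lotem, and Naor [5] introduced for combining sorted lists. On each input, an algorithm is compared with every correct algorithm, including one designed for that input. The competitor may use any adaptive allocation, any stopping rule, and any estimator, biased or not. For one sampler, a constant ratio is achievable [3, 13]. For several samplers, we know of no earlier characterization of the optimal cost or of the achievable ratio.

**A square-root law.** One might expect the ratio to be $k$, since the competitor knows which samplers matter. At constant confidence and small error, it is $\Theta(\sqrt k)$. Write $L=\ln(1/\delta)$. We assume that each drawn tuple carries its relative probabilities under all samplers, and that one sampler's estimator has a known range. Section 2 gives the precise model, in which our contributions are as follows.

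1. We characterize the optimal cost of every instance up to absolute constants (Theorem 1). It is attained by mixture sampling with $\ell_1$-penalized control variates, so no other technique can save more than a constant factor.
2. We give an algorithm with ratio $O(1+\sqrt{k/L})$ (Theorem 2). It needs no quality gap between samplers and no bound on their probability ratios. The factor $\sqrt k$ multiplies only the $1/\epsilon$ term of the cost.
3. We prove that the best possible ratio is $\Theta(1+\min\{\sqrt{k/L},1/\epsilon\})$ (Theorem 3).
4. We obtain the same law for relative error, for AVG, and for the MEDIAN of a continuously distributed column (Theorem 4).
5. We show that competing only with the best single sampler replaces $k$ by $\ln k$, again tightly (Theorem 5). In contrast, any allocation fixed in advance has ratio $\Omega(k)$ for small $\epsilon$ (Theorem 6).

Section 3 presents the main results and the framework, and Sections 4 and 5 describe its two phases. Section 6 treats other aggregates, and Section 7 compares combination approaches. Sections 8 and 9 discuss earlier work and conclude. The longer proofs are in the appendix.

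## 2 PROBLEM FORMALIZATION

### 2.1 Samplers

Consider a SUM query, of which COUNT is a special case. Let $y_i$ be the contribution of tuple $i$, which is zero if the tuple fails the predicate. Let $p_j(i)$ be its probability under sampler $j$. We assume that sampler 1 can draw every tuple, and that we know an $M$ with $0\le y_i\le Mp_1(i)$. This holds, for example, for the uniform sampler and a nonnegative column with a known maximum.

Put $z=y_i/(Mp_1(i))$ and $\rho_j=p_j(i)/p_1(i)$. The query answer is $M$ times the mean of $z$ under sampler 1.

**DEFINITION 1 (INSTANCE).** *A tuple is a pair $(z,\rho)\in[0,1]\times[0,\infty)^k$ with $\rho_1=1$. An instance is a distribution $P$ on tuples with $E\rho_j=1$ for all $j$, where $E$ is expectation under $P$. A draw from sampler $j$ is an independent tuple from $P_j=\rho_jP$. The answer is $\mu=Ez$.*

SamComb stores a probability table for each sampler, so $\rho$ can be attached to the precomputed samples offline.

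The model has two restrictions. An algorithm sees only $(z,\rho)$, so it cannot exploit having read most of a small table. It also treats the samplers as arbitrary probability tables, with no side information about how they were built.

Finite tables are exactly the finitely supported instances. Except for quantiles, all our results also hold with correctness required only on these.

### 2.2 Sampler Combination Problem

Fix $0<\epsilon\le1/30$ and $0<\delta\le1/10$, and let $L=\ln(1/\delta)$. An algorithm repeatedly chooses a sampler and draws from it, then stops and returns an answer. An answer is *acceptable* if it is within $\epsilon$ of $\mu$. The algorithm is *correct* if, on every instance, it returns an acceptable answer with probability at least $1-\delta$. Its *cost* on $P$ is its expected number of draws.

**PROBLEM 1.** *Determine $\mathrm{OPT}(P)$, the infimum of the cost on $P$ over all correct algorithms. Find a correct algorithm that minimizes the ratio $\sup_P \mathrm{cost}(P)/\mathrm{OPT}(P)$.*

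All constants in $O$, $\Omega$, and $\Theta$ are absolute.

### 2.3 Plans

For later use, let $f$ be any known function of a tuple with $|f|\le1$. Tuples may carry further attributes on which $f$ depends. For SUM, $f=z$.

**DEFINITION 2 (PLAN AND COMPLEXITY).** *A plan consists of a probability vector $\alpha\in\mathbb R^k$ and a vector $\beta\in\mathbb R^k$. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, define*
$$V(\alpha,\beta)=E\,\frac{(f-\beta\cdot\rho)^2}{\alpha\cdot\rho},\qquad
C_\epsilon(f)=\inf_{\alpha,\beta}\left\{\frac{V(\alpha,\beta)}{\epsilon^2}+\frac{1+\|\beta\|_1}{\epsilon}\right\}.$$

The function $V$ is jointly convex, as observed by He and Owen [7]. To *run* a plan, choose sampler $j$ with probability $\alpha_j$, draw a tuple, and compute
$$Z=\frac{f-\beta\cdot\rho}{\alpha\cdot\rho}.$$

For $B\ge1$, call a plan *$B$-safe* if $1+|\beta|\cdot\rho\le6B\,\alpha\cdot\rho$ for every possible tuple. Here $|\beta|$ is taken coordinatewise. Writing $\mathbb E$ for expectation over the run, a $B$-safe plan satisfies
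$$|Z|\le6B,\qquad \mathbb EZ+\textstyle\sum_j\beta_j=Ef,\qquad \mathbb EZ^2=V(\alpha,\beta).\tag{1}$$

Let $e_j$ be the $j$-th unit vector. For $f=z$, the value $\sigma_j^2=V(e_j,\mu e_j)$ is the variance of sampler $j$'s own estimator, called its *quality* in [16].

**EXAMPLE 1.** *Let $k=2$. Half of the tuples have $(z,\rho_2)=(1,1/2)$, and half have $(0,3/2)$. Then $\sigma_1^2=1/4$ and $\sigma_2^2=3/4$, so the better sampler's estimator needs order $L/\epsilon^2$ draws. However, $z=\frac32\rho_1-\rho_2$, so $C_\epsilon(z)\le3.5/\epsilon$. By Theorem 2 below, $O(L/\epsilon)$ draws suffice, even without knowing this identity.*

We use two elementary properties:
$$C_\epsilon(f)/c^2\le C_{c\epsilon}(f)\le C_\epsilon(f)/c\qquad(c\ge1),\tag{2}$$
$$C_\epsilon(g)\le2C_\epsilon(f)+2E(f-g)^2/\epsilon^2.\tag{3}$$
The first is immediate. For the second, replace $\alpha$ by $(\alpha+e_1)/2$ and use $(r+x)^2/(q+1)\le r^2/q+x^2$.

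## 3 SAMPLER COMBINATION FRAMEWORK

### 3.1 The Optimal Cost

**THEOREM 1.** *For every instance, $\mathrm{OPT}(P)=\Theta(L\,C_\epsilon(z))$.*

The upper bound is proved in Section 5. The lower bound starts from a standard change-of-measure argument; see, e.g., [10].

**LEMMA 1.** *Run an algorithm in two environments. Suppose that, after any history and for any sampler, the KL divergence from the first law of the next tuple to the second is at most $\kappa$. Suppose also that some set of answers is returned with probability at least $1-1.1\delta$ in the first environment and at most $1.1\delta$ in the second. Then the cost in the first is at least $L/(2\kappa)$.*

**PROOF.** Truncate the transcripts after $n$ draws. By the chain rule, their divergence is at most $\kappa$ times the cost. Apply data processing and let $n\to\infty$. With $\mathrm{kl}$ denoting binary relative entropy, this gives
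$$\kappa\cdot\mathrm{cost}\ge\mathrm{kl}(1-1.1\delta,\,1.1\delta)\ge0.78(L-0.22)\ge L/2.\qquad\square$$

The main step is to find a single alternative instance that is hard to detect with all $k$ samplers at once.

**LEMMA 2.** *Let $|f|\le1$, $0<\epsilon\le1$, and $C_\epsilon(f)\ge7000/\epsilon$. There is an instance $P'$, with expectation $E'$, such that*
$$E'f>Ef+3\epsilon,\qquad \mathrm{KL}(P_j\|P'_j)\le7000/C_\epsilon(f)\quad\text{for all }j.$$
*It is obtained by reweighting $P$ by a positive factor at most $3/2$ and adding one tuple, whose attributes other than $\rho$ are arbitrary.*

**PROOF SKETCH.** We maximize the change in $Ef$ over reweightings that barely affect any sampler. If the maximum were small, its Lagrange multipliers would form a plan that beats $C_\epsilon(f)$. The added tuple restores all $k$ normalizations. Appendix A has the complete proof. □

**PROOF OF THEOREM 1 (LOWER BOUND).** If $C_\epsilon(z)\ge7000/\epsilon$, apply Lemmas 1 and 2, noting that no answer is acceptable for both $P$ and $P'$.

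Otherwise, mix $P$ with a point mass of weight $6\epsilon$. Give the new tuple $\rho=(1,\dots,1)$ and the value $z\in\{0,1\}$ farther from $\mu$. The answer moves by at least $3\epsilon$, and each divergence is at most $-\ln(1-6\epsilon)\le12\epsilon$. Hence $\mathrm{OPT}(P)\ge L/(24\epsilon)=\Omega(LC_\epsilon(z))$. □

### 3.2 The Price of Exploration

The best plan depends on the instance, so it must be learned.

**THEOREM 2.** *Let $|f|\le1$ and $0<\epsilon\le1$. On every instance, Algorithm 1 estimates $Ef$ within $\epsilon$ with probability at least $1-\delta$, at cost*
$$O\left(\inf_{\alpha,\beta}\left\{\frac{L\,V(\alpha,\beta)}{\epsilon^2}+\frac{(L+\sqrt{kL})(1+\|\beta\|_1)}{\epsilon}\right\}\right).$$

**THEOREM 3.** *The best possible ratio in Problem 1 is $\Theta(R)$, where*
$$R=1+\min\{\sqrt{k/L},\,1/\epsilon\}.$$

**PROOF.** By Theorems 1 and 2, Algorithm 1 has ratio $O(1+\sqrt{k/L})$. Averaging $O(L/\epsilon^2)$ draws from sampler 1 has ratio $O(1/\epsilon)$, because $C_\epsilon\ge1/\epsilon$. Use whichever algorithm has the smaller bound. Appendix C proves the matching lower bound. □

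The square root has a simple explanation when $\|\beta\|_1=O(1)$. Exploring for $m$ draws leaves an extra variance of order $k/m$. That variance costs $Lk/(m\epsilon^2)$ further draws during exploitation. The two costs balance at $m=\sqrt{kL}/\epsilon$.

### 3.3 Framework

The framework doubles a scale $B$. At each scale, the allocation phase learns a plan, and a fresh sample checks its variance. The first plan to pass goes to the combination phase. That phase alone ensures correctness, so no union bound over scales is needed.

**Algorithm 1: Estimate**$(f,\epsilon,\delta)$

Let $\Lambda=L+\sqrt{kL}$. For $B=1,2,4,\dots$:

1. Set $m=\lceil B\Lambda/\epsilon\rceil$ and $h=B\epsilon\Lambda/L$.
2. Obtain a plan from Allocate$(B,m)$.
3. Run the plan $m$ times, and let $v$ be the average of $Z^2$.
4. If $v\le13000h$, return Combine(plan, $B$).

We have not optimized the constants.

## 4 ALLOCATION PHASE

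Learning a plan has two difficulties. The ratios $\rho_j$ are unbounded, and a large $|\beta_j|$ is safe only if sampler $j$ is used often. We handle both by giving each sampler two arms, indexed by $i=(j,s)$ with $s=\pm1$. A probability vector $w$ on the $2k$ arms defines the plan
$$\alpha(w)=\tfrac12e_1+\tfrac12\sum_{j,s}w_{js}e_j,\qquad \beta(w)=3B\sum_{j,s}s\,w_{js}e_j.$$
Every such plan is $B$-safe. We update $w$ by mirror descent with the logarithmic barrier [6, 12].

**Algorithm 2: Allocate**$(B,m)$

Let $w^1$ be uniform and $\eta=1/(648B^2)$. For $t=1,\dots,m$:

1. Run the plan of $w^t$ once, obtaining $\rho$ and $Z$.
2. Set $g_{js}=-(6BsZ+Z^2/2)\,\rho_j/(\alpha(w^t)\cdot\rho)$.
3. Set $1/w_i^{t+1}=1/w_i^t+\eta g_i+\nu$, where $\nu$ is the unique scalar that makes $w^{t+1}$ a positive probability vector.

Return the plan of $w^t$ for a uniformly random $t\le m$.

Each iteration consists of $O(k)$ arithmetic operations and the solution of one monotone scalar equation with $2k$ terms.

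**LEMMA 3.** *For every plan $(\alpha,\beta)$ with $\|\beta\|_1\le B$, the returned plan $(\hat\alpha,\hat\beta)$ satisfies*
$$\mathbb E\,V(\hat\alpha,\hat\beta)\le12\,V(\alpha,\beta)+3000\,kB^2/m.$$

**PROOF SKETCH.** In the barrier's local norm, the squared gradient is $O(B^2Z^2)$, however large $\rho$ is. It is therefore absorbed by the variance itself. Moreover, giving every arm weight $\Omega(1/k)$ increases the variance by only a constant factor, which removes the usual logarithm from the regret. Appendix B has the complete proof. □

## 5 COMBINATION PHASE

Once the plan is fixed, we use the two-stage method of [3, 13].

**Algorithm 3: Combine**$((\alpha,\beta),B)$

1. Let $\ell=\ln(4/\delta)$. Run the plan $n_1=\lceil288B\ell/\epsilon\rceil$ times. Let $v$ be the average of $Z^2$, and set $U=2v+B\epsilon$.
2. Run the plan $n_2=\lceil10U\ell/\epsilon^2\rceil$ more times. Return $\sum_j\beta_j$ plus the average of these values of $Z$.

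**LEMMA 4.** *For any $B$-safe plan, any instance, and $0<\epsilon\le1$, Combine is within $\epsilon$ of $Ef$ with probability at least $1-\delta$. Its cost is $O(LV/\epsilon^2+LB/\epsilon)$, where $V=V(\alpha,\beta)$.*

**PROOF.** The cost bound follows from $\mathbb Ev=V$. If $V\le B\epsilon$, then $V\le U$. Otherwise, (1) and the Chernoff bound give
$$\Pr(v<V/2)\le\exp\big(-n_1V/(288B^2)\big)\le\delta/4.$$
Given a first stage with $V\le U$, Bernstein's inequality bounds the error probability by
$$2\exp\Big(-\frac{n_2\epsilon^2}{2V+8B\epsilon}\Big)\le2e^{-\ell}=\delta/2.\qquad\square$$

**PROOF OF THEOREM 1 (UPPER BOUND).** Take a plan within a factor 2 of $C_\epsilon(z)$, and let $B=1+\|\beta\|_1$. Replace $\alpha$ by $\alpha/2+(e_1+|\beta|)/(2B)$. This makes the plan $B$-safe and at most doubles $V$. Combine with this fixed plan is correct on all instances and costs $O(LC_\epsilon(z))$ on $P$. □

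**PROOF OF THEOREM 2.** At each scale, $kB^2/m\le kB\epsilon/\Lambda\le h$, because $\Lambda^2\ge kL$.

We first bound the cost of a scale, given that it is reached. Let $\hat V$ be the value of $V$ for the learned plan. Given that plan, the statistic $v$ in Algorithm 1 has mean $\hat V$ and variance at most $36B^2\hat V/m$. If $\hat V>26000h$, Chebyshev's inequality gives
$$\hat V\cdot\Pr(\text{pass}\mid\text{plan})\le144B^2/m\le144h.$$
Thus $\mathbb E[\hat V\,\mathbf 1_{\text{pass}}]\le26000h$. By Lemma 4, the expected cost of the scale, including a possible call to Combine, is
$$O(m+Lh/\epsilon^2+LB/\epsilon)=O(B\Lambda/\epsilon).$$

Now fix any plan with finite $V$. One exists, namely $(e_1,0)$. Let $B_0$ be the least power of two that is at least $\max\{1+\|\beta\|_1,\ LV/(\epsilon\Lambda)\}$. For $B\ge B_0$ we have $V\le h$, so Lemma 3 gives $\mathbb Ev\le3012h$. By Markov's inequality, such a scale passes with probability at least $3/4$.

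Scale $2^iB_0$ is therefore reached with probability at most $4^{-i}$. Summing over all scales gives cost $O(B_0\Lambda/\epsilon)$, which is the claimed bound. Almost surely, Combine is called exactly once, with a safe plan and fresh draws. Correctness follows from Lemma 4. □

## 6 EXTENSION FOR OTHER AGGREGATION FUNCTIONS

SamComb extends to MEDIAN through a heuristic allocation rule. Our guarantees extend with the same ratio. In each case below, correctness and OPT refer to the stated class of instances.

**Relative error.** Instances have $\mu>0$, and an answer is acceptable if it is within $\epsilon\mu$ of $\mu$. Set $C^*=C_{\epsilon\mu}(z)$.

**AVG and quantiles.** A tuple is now $(\chi,a,\rho)$, where $\chi\in\{0,1\}$ indicates the predicate and $a$ is the column value. The aggregate refers to $P$, so for an ordinary table sampler 1 is uniform. The selectivity $s=E\chi$ is positive and unknown. We define a score $\psi_\theta$ as follows.

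- For AVG, $a\in[0,1]$ and $\psi_\theta=a-\theta$, with $\theta\in[0,1]$.
- For the $\tau$-quantile, where $\epsilon<\tau<1-\epsilon$, we let $\psi_\theta=\tau-\mathbf 1[a\le\theta]$, with $\theta\in[-\infty,\infty]$. Here $a$ is real, and its law given $\chi=1$ has no atoms.

Let $f_\theta=\chi\psi_\theta$ and $F(\theta)=Ef_\theta/s$. The function $F$ is continuous and nonincreasing, and it has a root $\theta^*$. An answer $\theta$ is acceptable if $|F(\theta)|\le\epsilon$. This is additive error for AVG and rank error for quantiles. Set $C^*=C_{\epsilon s}(f_{\theta^*})$.

**THEOREM 4.** *In each of these settings, $\mathrm{OPT}(P)=\Theta(LC^*)$, and some correct algorithm has ratio $O(R)$. For relative error, AVG, and MEDIAN ($\tau=1/2$), every correct algorithm has ratio $\Omega(R)$.*

**PROOF SKETCH.** For AVG and quantiles, we repeatedly halve the error of a candidate $\theta$. Algorithm 1 estimates $F(\theta)$, and a small uniform sample estimates how $F$ changes nearby. The costs form a geometric series. Appendix D has the complete proof. □

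The no-atom assumption cannot simply be removed. With atoms, a doubly logarithmic loss is unavoidable even for one sampler [13].

## 7 COMPARISON OF COMBINATION APPROACHES

The experiments in [16] ask how performance depends on the number of samplers, and whether adaptive allocation matters. We give a theorem on each question. The proofs are in Appendix E.

### 7.1 Many Samplers

SamComb must try every sampler, and its accuracy eventually declines as samplers are added. When all relative probabilities are visible, its benchmark can be met with far less exploration.

**THEOREM 5.** *Let $\sigma_*^2=\min_j\sigma_j^2$. Some correct algorithm for Problem 1 has cost*
$$O\left(\frac{L\sigma_*^2}{\epsilon^2}+\frac{L+\sqrt{L\ln k}}{\epsilon}\right).$$
*Every correct algorithm has cost $\Omega\big(\frac L\epsilon(1+\min\{\sqrt{(\ln k)/L},1/\epsilon\})\big)$ on some instance with $\sigma_*=0$.*

In particular, the number of draws can be much smaller than the number of samplers.

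### 7.2 Adaptive vs. Fixed Allocation

An algorithm has a *fixed schedule* if its sequence of samplers, possibly random, is independent of the tuples drawn. Its stopping rule and estimator are unrestricted.

**THEOREM 6.** *For $k\ge2$ and $\epsilon\le1/(12k^2)$, every correct algorithm for Problem 1 with a fixed schedule has ratio $\Omega(k)$.*

## 8 RELATED WORK

**Single Sampler.** Dagum et al. [3] gave an instance-optimal estimator of a bounded mean with relative error. Narayanan et al. [13] treated additive error and quantiles. These are the closest results, and they correspond to $k=1$.

**Multiple Samplers.** Neufeld et al. [14] and Peng et al. [16] use bandits to compete with the best single estimator under a fixed budget.

Our estimator comes from multiple importance sampling [18], with a defensive component [9] and the control variates of Owen and Zhou [15]. With an equal mixture and optimal coefficients, their variance bound loses a factor $k$. Kondapaneni et al. [11] found the variance-optimal weighting functions for a given allocation.

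He and Owen [7] proved joint convexity and fitted both parts of a plan from a pilot sample, without a finite-sample guarantee for the fitted plan. Borsos et al. [1] learn mixture weights against adversarial losses, with regret $\tilde O(T^{4/5})$ over $T$ rounds. They assume bounded probability ratios and use no control variates. Henderson and Pasupathy [8] study the joint optimization of control variates and the sampling law. These works measure variance within a family of estimators, whereas our benchmark includes all correct algorithms.

**Techniques.** The link between hardest alternatives and affine estimators goes back to Donoho and Liu [4], and Polyanskiy and Wu [17] developed it as convex duality. Lemma 2 applies this idea to one instance and $k$ samplers simultaneously. The mirror descent inequality in Appendix B is standard for the logarithmic barrier [6, 12]. The interleaving argument in Appendix D follows Chen and Li [2].

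## 9 CONCLUSION

We characterized the cost of combining $k$ samplers when their relative probabilities are visible and one estimator has a known range. A convex program gives the optimal cost of each instance up to constants. The price of not knowing the instance is $\Theta(1+\min\{\sqrt{k/\ln(1/\delta)},1/\epsilon\})$.

The results count draws, and the algorithms have not been tested experimentally. Sampling without replacement and structural knowledge about the samplers remain outside the model.

## REFERENCES

[1] Z. Borsos, S. Curi, K. Y. Levy, and A. Krause. Online variance reduction with mixtures. In *ICML*, 2019.

[2] L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

[3] P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 29(5), 2000.

[4] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II and III. *Ann. Statist.*, 19(2), 1991.

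[5] R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *J. Comput. Syst. Sci.*, 66(4), 2003.

[6] D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: Robustness of fast convergence. In *NIPS*, 2016.

[7] H. Y. He and A. B. Owen. Optimal mixture weights in multiple importance sampling. arXiv:1411.3954, 2014.

[8] S. G. Henderson and R. Pasupathy. Combining control variates and likelihood ratios for variance reduction in simulation. arXiv:2611.40226, 2026.

[9] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37(2), 1995.

[10] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[11] I. Kondapaneni, P. Vévoda, P. Grittmann, T. Skřivan, P. Slusallek, and J. Křivánek. Optimal multiple importance sampling. *ACM Trans. Graph.*, 38(4), 2019.

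[12] H. Luo, C.-Y. Wei, and K. Zheng. Efficient online portfolio with logarithmic regret. In *NeurIPS*, 2018.

[13] S. Narayanan, V. Rozhoň, J. Tětek, and M. Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. In *FOCS*, 2024. arXiv:2410.14643.

[14] J. Neufeld, A. György, D. Schuurmans, and C. Szepesvári. Adaptive Monte Carlo via bandit allocation. In *ICML*, 2014.

[15] A. Owen and Y. Zhou. Safe and effective importance sampling. *J. Amer. Statist. Assoc.*, 95(449), 2000.

[16] J. Peng, B. Ding, J. Wang, K. Zeng, and J. Zhou. One size does not fit all: A bandit-based sampler combination framework with theoretical guarantees. In *SIGMOD*, 2022.

[17] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[18] E. Veach and L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In *SIGGRAPH*, 1995.

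## APPENDIX

## A PROOF OF LEMMA 2

Let $\zeta=16\epsilon$ and $n=C_\zeta(f)/9$. By (2), $n\ge C_\epsilon(f)/2304\ge3/\epsilon$.

**Finding a direction.** Let $\Gamma$ be the supremum of $E[f\phi]$ over measurable $\phi$ satisfying
$$|\phi|\le1,\qquad E[\rho_j\phi^2]\le1/n,\qquad |E[\rho_j\phi]|\le1/n\quad\text{for all }j.\tag{4}$$
We claim that $\Gamma>\zeta$.

On the convex set $\{|\phi|\le1\}$, the remaining conditions form $3k$ convex inequalities, all strict at $\phi=0$. Lagrange duality under Slater's condition therefore gives $\lambda\in[0,\infty)^k$ and $\beta\in\mathbb R^k$ with
$$\Gamma\ge\frac{\|\lambda\|_1+\|\beta\|_1}{n}+\sup_{|\phi|\le1}E[r\phi-q\phi^2],$$
where $r=f-\beta\cdot\rho$ and $q=\lambda\cdot\rho$. Maximizing pointwise, the supremum equals $EH$, where
$$H=\begin{cases}r^2/(4q),&|r|<2q,\\ |r|-q,&\text{otherwise.}\end{cases}$$

Suppose that $\Gamma\le\zeta$. Since $H\ge0$, we have $EH\le\zeta$ and $\|\lambda\|_1+\|\beta\|_1\le n\zeta$. Put $\lambda'=2\lambda+|\beta|+e_1$. Then $\|\lambda'\|_1\le3n\zeta$ and $\lambda'\cdot\rho\ge\max\{2q,|r|\}$. In both cases of the definition of $H$, it follows that $r^2/(\lambda'\cdot\rho)\le2H$.

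The plan $(\lambda'/\|\lambda'\|_1,\beta)$ thus has $V\le6n\zeta^2$ and $1+\|\beta\|_1\le2n\zeta$. This gives $C_\zeta(f)\le8n$, a contradiction. Hence some $\phi$ satisfies (4) with $E[f\phi]>16\epsilon$.

**Building the instance.** Define
$$d_j=1-(1-1/n)\big(1+E[\rho_j\phi]/2\big)\in\Big[\frac1{2n},\frac3{2n}\Big].$$
Let $P'$ be $(1-1/n)(1+\phi/2)P$ plus mass $d_1$ at a tuple with $\rho_j=d_j/d_1$. Then $E'\rho_j=1$ for every $j$, so $P'$ is an instance. Since $n\ge3/\epsilon\ge3$,
$$E'f-Ef\ge\frac{E[f\phi]}3-\frac1n-\frac3{2n}>3\epsilon.$$
Finally, $P'_j\ge(1-1/n)(1+\phi/2)P_j$. Using $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, we obtain
$$\mathrm{KL}(P_j\|P'_j)\le\frac2n+\frac1{2n}+\frac1{4n}\le\frac3n\le\frac{7000}{C_\epsilon(f)}.\qquad\square$$

## B PROOF OF LEMMA 3

Write $q_w=\alpha(w)\cdot\rho$, $r_w=f-\beta(w)\cdot\rho$, and $\Phi(w)=E[r_w^2/q_w]$. For positive vectors, define
$$D(u,w)=\sum_i\Big(\frac{u_i}{w_i}-1-\ln\frac{u_i}{w_i}\Big)\ge0.$$

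**The comparator.** Set
$$u_{js}=\frac13\left(\frac{\alpha_j}2+\frac{\max\{s\beta_j,0\}}B+\frac{2-\|\beta\|_1/B}{2k}\right).$$
This is a probability vector with $\beta(u)=\beta$, $\alpha(u)\ge\alpha/6$, and $u_i\ge1/(6k)$. Therefore
$$\Phi(u)\le6V(\alpha,\beta),\qquad D(u,w^1)=-\sum_i\ln(2ku_i)\le2k\ln3.\tag{5}$$

**The gradient.** Fix an iteration, and write $w=w^t$ and $w'=w^{t+1}$. With $Z=r_w/q_w$, we have $r_u^2/q_u\ge2Zr_u-Z^2q_u$, with equality when $u=w$. Integrating against $P$ gives
$$\Phi(w)-\Phi(u)\le(w-u)\cdot E[q_wg].\tag{6}$$
The tuple is drawn from $q_wP$. Given the past, $g$ therefore has mean $E[q_wg]$, which is finite, and $Z^2$ has mean $\Phi(w)$.

Since $|Z|\le6B$ and $\sum_{j,s}w_{js}\rho_j\le2q_w$, we have $\sum_i|w_ig_i|\le18B|Z|$. Thus $x_i=\eta w_ig_i$ satisfies
$$|x_i|\le1/6,\qquad\sum_ix_i^2\le324\eta^2B^2Z^2=\eta Z^2/2.$$

**One update.** The update rule and $\sum_iu_i=\sum_iw'_i$ give
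$$\eta g\cdot(w'-u)=D(u,w)-D(u,w')-D(w',w).$$
With $y_i=w'_i/w_i$, we also have
$$\eta g\cdot(w-w')-D(w',w)=\sum_i\big[(1+x_i)(1-y_i)+\ln y_i\big]\le\sum_i\big[x_i-\ln(1+x_i)\big]\le\sum_ix_i^2.$$
Adding the two displays yields
$$\eta g\cdot(w-u)\le D(u,w)-D(u,w')+\eta Z^2/2.$$
Sum over $t$, take expectations, and apply (5) and (6):
$$\frac1m\sum_{t=1}^m\mathbb E\Phi(w^t)\le2\Phi(u)+\frac{4k\ln3}{\eta m}\le12V(\alpha,\beta)+\frac{3000kB^2}m.\qquad\square$$

## C PROOF OF THEOREM 3 (LOWER BOUND)

**A hard family.** For an integer $d\ge1$, set
$$\Delta=\max\{4\sqrt{L/d},\,10\epsilon\},\qquad\gamma=5\epsilon/\Delta\le1/2,$$
and suppose that $\Delta\le1/4$. The table has tuples $0,1,\dots,d$. Tuple 0 has mass $1-\gamma$ and value 1. Tuple $i\ge1$ has mass $\gamma/d$ and value $\xi_i\in\{0,1\}$. Thus $\mu=1-\gamma+\gamma\bar\xi$, where $\bar\xi$ is the average bit.

Take any samplers that do not depend on $\xi$ and give $\{1,\dots,d\}$ probability at most $\gamma$. We claim that, for uniformly random $\xi$, every correct algorithm has
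$$\text{average cost}\ \ge\ \frac{L}{40\epsilon\Delta}.\tag{7}$$

Compare two environments, in which the bits are independent with mean $1/2$ and with mean $1/2+\Delta$. By Hoeffding's inequality, $\bar\xi\le1/2+\Delta/4$ in the first and $\bar\xi\ge1/2+3\Delta/4$ in the second. Each bound fails with probability at most $e^{-d\Delta^2/8}\le\delta^2$.

We have $\gamma\Delta/4>\epsilon$. An answer below $1-\gamma+\gamma(1+\Delta)/2$ therefore has probability at least $1-1.1\delta$ in the first environment, and at most $1.1\delta$ in the second.

A draw reveals a new bit with probability at most $\gamma$, and otherwise has the same law in both environments. Since $\mathrm{kl}(1/2,1/2+\Delta)\le4\Delta^2$, Lemma 1 applies with $\kappa=4\gamma\Delta^2=20\epsilon\Delta$. This proves (7).

**The samplers.** Let $d=k-2$. If $d<1$ or $\Delta>1/4$, then $R=O(1)$ and there is nothing to prove.

Otherwise, use $P$, the point mass $Q_0$ at tuple 0, and samplers $Q_1,\dots,Q_d$. Sampler $Q_i$ returns tuple $i$ with probability $\gamma$ and tuple 0 otherwise. As measures,
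$$zP=(1-\gamma)(1-\bar\xi)Q_0+\sum_{i=1}^d\frac{\xi_i}dQ_i.$$
Hence some plan has $V=0$ and $\|\beta\|_1\le1$. By Theorem 1, $\mathrm{OPT}=O(L/\epsilon)$ for every $\xi$. By (7), the ratio is $\Omega(1/\Delta)=\Omega(R)$. □

## D PROOF OF THEOREM 4

We use the Stopping Rule Theorem of [3]. For a variable in $[0,1]$ with unknown mean $p>0$ and any $c\in(0,1)$, it returns an estimate in $(0,1]$ within $cp$ of $p$ with probability at least $1-\delta$. Its cost is $O(\ln(2/\delta)/(c^2p))$.

For AVG and quantiles, $f_\theta-f_{\theta'}$ has constant sign and absolute value at most 1. Consequently,
$$E(f_\theta-f_{\theta'})^2\le E|f_\theta-f_{\theta'}|=s|F(\theta)-F(\theta')|.\tag{8}$$

**Lower bound on OPT.** For relative error, use the alternatives from Theorem 1 at accuracy $\epsilon\mu$. They satisfy $|\mu'-\mu|\ge3\epsilon\mu$, so the two sets of acceptable answers are disjoint.

For AVG and quantiles, first suppose that $C^*\ge7000/(\epsilon s)$. Apply Lemma 2 to $f_{\theta^*}$ at accuracy $\epsilon s$, giving the added tuple $\chi=0$. By (8), every $\theta$ acceptable for $P$ satisfies
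$$E'f_\theta>3\epsilon s-\tfrac32\epsilon s\ge\epsilon E'\chi.$$
It is thus unacceptable for $P'$, and Lemma 1 gives $\mathrm{OPT}=\Omega(LC^*)$.

Otherwise, it suffices to prove $\mathrm{OPT}=\Omega(L/(\epsilon s))$. Mix $P$ with weight $7\epsilon s$ of a law $Q$ under which $\chi=1$ and $\rho=(1,\dots,1)$. Choose its values as follows.

- For AVG, put $a$ at the endpoint of $[0,1]$ farther from $\theta^*$.
- For quantiles, the acceptable answers form a bounded interval. Give $a$ a continuous law above that interval if $\tau\ge1/2$, and below it otherwise.

Every $\theta$ acceptable for $P$ has $|E_Q\psi_\theta|\ge1/3$. Hence $|E'f_\theta|\ge\frac43\epsilon s>\epsilon E'\chi$. Lemma 1 applies with $\kappa=14\epsilon s$.

**Algorithm for relative error.** Obtain $\hat\mu\in[\mu/2,3\mu/2]$ from the stopping rule, then call Algorithm 1 at accuracy $\epsilon\hat\mu/2$. Allow each step failure probability $\delta/2$. The first step costs $O(L/\mu)=O(LC^*)$. If it succeeds, the second costs $O(\Lambda C^*)$ by (2).

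**Algorithm for AVG and quantiles.** First obtain $\hat s$ with $|s/\hat s-1|\le1/16$, with failure probability $\delta/2$ and cost $O(L/s)$. Let
$$I=\lceil\log_2(1/\epsilon)\rceil,\qquad\epsilon_i=2^{-i},\qquad\delta_i=\delta\,2^{i-I}/4.$$
Start from any $\theta_0$. We maintain $|F(\theta_i)|\le\epsilon_i$. For $i=0,\dots,I-1$:

1. Call Algorithm 1 on $f_{\theta_i}$ with accuracy $\epsilon_i\hat s/16$ and failure probability $\delta_i$. Divide the result by $\hat s$ to get $y$. On success, $|y-F(\theta_i)|\le\epsilon_i/8$.
2. Collect $\lceil K\ln(1/\delta_i)/\epsilon_i\rceil$ tuples with $\chi=1$ from sampler 1, for a large absolute constant $K$. Let $G(\theta)$ be $y$ plus the average of $\psi_\theta-\psi_{\theta_i}$ over these tuples.
3. Set $\theta_{i+1}=\sup\{\theta:G(\theta)>0\}$, taking the left endpoint of the range if this set is empty.

Write $\{\theta:|F(\theta)|\le\epsilon_i/2\}=[\theta^-,\theta^+]$. At $\theta^\pm$, the summands in step 2 have variance at most $3\epsilon_i/2$ by (8). By Bernstein's inequality, both averages are within $\epsilon_i/4$ of their means, except with probability $\delta_i$.

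In that case, either $\theta^-$ is the left endpoint of the range, or $F(\theta^-)=\epsilon_i/2$ and $G(\theta^-)>0$. Likewise, either $\theta^+$ is the right endpoint or $G(\theta^+)<0$. Since $G$ is nonincreasing, $\theta_{i+1}\in[\theta^-,\theta^+]$. Thus $\theta_I$ is acceptable, except with probability $\delta/2+2\sum_i\delta_i\le\delta$.

Until a step fails, (2), (3), and (8) give
$$C_{\epsilon_is}(f_{\theta_i})\le2C_{\epsilon_is}(f_{\theta^*})+\frac2{\epsilon_is}\le4\frac{\epsilon}{\epsilon_i}C^*\le8\cdot2^{i-I}C^*.$$
Also, $\ln(1/\delta_i)=L+O(I-i)$. Stage $i$ therefore costs $O((I-i)2^{i-I}\Lambda C^*)$, and these costs sum to $O(\Lambda C^*)$.

**Cost after a failure.** So far we have bounded the expected number of draws up to the end of the first failed step. By Markov's inequality, each algorithm halts within $O(\Lambda C^*)$ draws with probability at least $3/4$.

Run independent copies $c=1,2,\dots$ with failure probabilities $\delta/2^c$. Advance copy $c$ by one draw every $2^c$ time steps, and return the first answer. This is correct by a union bound, and it makes at most $t$ draws by time $t$. It runs past time $O(c\,2^c\Lambda C^*)$ with probability at most $4^{-c}$. Its cost is thus $O(\Lambda C^*)$.

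For a given $P$, replace each call to Algorithm 1 by Combine with a safe plan chosen for $P$, as in Theorem 1. This preserves correctness and replaces $\Lambda$ by $L$. Hence $\mathrm{OPT}(P)=O(LC^*)$.

Finally, sampler 1 alone solves these problems at cost $O(L/(\epsilon^2\mu))$ or $O(L/(\epsilon^2s))$, which is $O(\mathrm{OPT}/\epsilon)$. Together, these bounds give ratio $O(R)$.

**Tightness.** In Appendix C, $\mu\in[1/2,1]$. Thus (7) also holds for relative error, while $C^*\le4/\epsilon$. For AVG, take $\chi=1$ and $a=z$. Then (7) holds and $C^*\le3/\epsilon$.

For MEDIAN, take $d=k-3$ and $\chi=1$. As before, we may assume that $d\ge1$ and $\Delta\le1/4$. Replace tuple 0 by a block of values uniform on $(0,2)$, and tuple $i$ by a block uniform on $(\xi_i,\xi_i+1)$. Add a sampler $Q_+$ for the upper half of block 0.

The mass above 1 is $p=1/2+\gamma(\bar\xi-1/2)$. Let $p_0=(1+\gamma\Delta)/2$ and $\bar\theta=2-1/(2p_0)$. Then $F(\bar\theta)=(p-p_0)/(2p_0)$, with $2p_0\le9/8$. On the two typical events of Appendix C, this value is below $-\epsilon$ and above $\epsilon$, respectively. Comparing the answer with $\bar\theta$ therefore distinguishes the environments, and (7) follows as before.

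On the other hand,
$$f_1P=-\tfrac12P+\tfrac{1-\gamma}2Q_++\sum_i\frac{\xi_i}d\big(Q_i-(1-\gamma)Q_0\big),$$
so $C_\epsilon(f_1)\le4/\epsilon$. By (3) and (8), $C^*\le8/\epsilon+2|p-1/2|/\epsilon^2$. For uniform $\xi$, the mean of $|p-1/2|$ is at most $\gamma/(2\sqrt d)\le\epsilon$. The average of OPT is therefore $O(L/\epsilon)$, and some $\xi$ has ratio $\Omega(1/\Delta)=\Omega(R)$. □

## E PROOFS OF THEOREMS 5 AND 6

**Theorem 5, upper bound.** Let $m=\lceil(L+\sqrt{L\ln k})/\epsilon\rceil$, and let $b$ be the average of $z$ over $m$ draws from sampler 1. Using $m$ further draws from sampler 1, choose $J$ to minimize the empirical mean of
$$X_j=\frac{(z-b\rho_j)(z+b)}{1+\rho_j}=\frac{(z-b\rho_j)^2}{1+\rho_j}+b(z-b\rho_j).$$
Call Combine with the 1-safe plan $((e_1+e_J)/2,\ be_J)$. Correctness follows from Lemma 4.

Given $b$, let $W_j=E[(z-b\rho_j)^2/(1+\rho_j)]$. The chosen plan has $V=2W_J$. Moreover,
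$$EX_j=W_j+b(\mu-b),\qquad|X_j|\le2,\qquad EX_j^2\le4W_j.$$
By Bernstein's inequality, with probability at least $1-2ke^{-x}$, every empirical mean is within $W_j/2+7x/m$ of $EX_j$. On this event, $W_J\le3\min_jW_j+28x/m$.

We also have $W_j\le2\sigma_j^2+2(b-\mu)^2$ and $\mathbb E(b-\mu)^2\le1/m$. Integrating over $x$ gives $\mathbb EV=O(\sigma_*^2+\ln(2k)/m)$. Lemma 4 now yields the stated cost, because $L\ln(2k)/(m\epsilon^2)=O(m)$.

**Theorem 5, lower bound.** Use the family of Appendix C with $d=\lfloor\log_2k\rfloor$. For each bit vector, include the sampler proportional to $zP$ for that vector. The all-ones vector gives $P$, and any remaining samplers are copies of $P$.

This collection does not depend on the true $\xi$. Each sampler gives $\{1,\dots,d\}$ probability at most $\gamma$, and one of them has variance zero. Inequality (7) proves the claim. If $d<1$ or $\Delta>1/4$, the bound $\mathrm{OPT}=\Omega(L/\epsilon)$ from Theorem 1 suffices. □

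**Theorem 6.** Let $n=\lfloor L/(220k\epsilon^2)\rfloor$. Some sampler $j\ge2$ occupies at most $2n/k$ of the first $n$ positions of the schedule in expectation.

Take a stratum $S$ of mass $1/k$, in which $z$ is a fair bit, and let $z=0$ elsewhere. Set $\rho_j=k\mathbf 1_S$, and let all other samplers equal $P$. The plan $(e_j,0)$ has $V=1/(2k^2)$. Since $\epsilon\le1/k^2$, Theorem 1 gives $\mathrm{OPT}=O(L/(k\epsilon)^2)$.

In the alternative instance, the bit has mean $1/2+3k\epsilon$, which moves the answer by $3\epsilon$. In expectation, at most $3n/k$ of the first $n$ scheduled draws land in $S$. The divergence between the two laws of these $n$ draws is therefore at most
$$(3n/k)\cdot36k^2\epsilon^2<L/2.$$

Suppose that the cost on $P$ were at most $n/10$. With probability at least $0.8$, the algorithm would return an answer acceptable for $P$ within $n$ draws. Under the alternative, this event has probability at most $\delta$. The divergence would then be at least $\mathrm{kl}(0.8,\delta)\ge0.8L-0.51\ge L/2$, a contradiction. Hence the cost exceeds $n/10=\Omega(k\cdot\mathrm{OPT})$. □
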